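\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Doubling the Network:\\
A Short Proof That Knowledge Sharing\\
Has No Equilibrium When $n$ Is Unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Afek, Rafaeli and Sulamy showed that no Knowledge Sharing algorithm is an equilibrium for rational agents who know nothing about $n$, the size of the network. We give a simpler proof in their model, which has synchronous $2$-connected networks, unlimited computation and a large space of ids. Suppose there are $k\ge2$ outputs, and let $v$ be the best probability with which an agent can impose the output it prefers. Running the algorithm honestly on two copies of the rest of the network shows that $v^2\ge 1/k$, whereas honest play gives the agent only $1/k$. The only tool is the classical product rule for independent interactions, which we prove in a few lines. The argument applies to every agent of every network.

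The same rule gives the companion impossibility result for Coloring in rings, when colors are natural numbers and equilibrium is required for every assignment of preferences.
\end{abstract}

\section{Introduction}

Honest processors do not need to be told how many of them there are, since they can count themselves. Rational agents cannot rely on such a count. An agent that cares about the result may invent a whole region of the network and speak on its behalf, and the others have no way to look behind it.

Afek, Rafaeli and Sulamy~\cite{ARS} showed that this ability can rule out equilibrium altogether. Their main theorem~\cite[Theorem~3.1]{ARS} concerns \emph{Knowledge Sharing}, in which the agents compute a common value, such as the sum of their inputs modulo $k$, and each hopes for a particular result. It says that if nothing is known in advance about the number $n$ of agents, then every algorithm gives some agent a reason to cheat.

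The proof in~\cite{ARS}, which also appears in the later full version~\cite[Theorem~4.1]{AMRS}, follows the spread of information. It joins two graphs through two middle agents and considers the first round at which each graph can compute the output. There are three cases, according to the order of these rounds. In each, a cheater who emulates one graph and the middle agents learns the output early, and one must then argue that it can still steer the other graph toward the value it wants.

In this paper we replace that analysis with one inequality. Remove an agent $a$ from the network, and let $v$ be the best probability with which $a$ can make the remainder output its preferred value $p$. Join two independent copies of the remainder through new middle agents. Whatever the middle agents do, both copies output $p$ with probability at most $v^2$. If they simply follow the algorithm, both copies output $p$ with probability $1/k$. Hence
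\[
v\ \ge\ 1/\sqrt{k}\ >\ 1/k ,
\]
and $1/k$ is what $a$ gets by being honest.

The proof does not ask what a group of agents knows or when it knows it. It has no cases, and no steering strategy has to be designed. Randomized algorithms, including those with unbounded running time, need no separate treatment. The conclusion is also stronger, as Table~\ref{tbl} shows.

The same tool handles Coloring, for which~\cite[Theorem~3.3]{ARS} introduces a notion of group expected utility and a second case analysis. As in that proof, we are free to choose the ring and the preferences of its agents. The full version~\cite{AMRS}, which works in a Bayesian setting, lists Coloring with unknown $n$ as open. We do not settle the variant in which a deviation must be profitable on average over uniformly random preferences.

\begin{table}[ht]
\centering
\begin{tabular}{|p{3.4cm}|p{4.6cm}|p{6.4cm}|}
\hline
Problem & Conclusion in~\cite{ARS} & Conclusion here\\ \hline
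Knowledge Sharing, $k\ge2$ outputs
& some agent of some network gains by deviating
& every agent of every network can raise its utility from $1/k$ to $1-\varepsilon$\\ \hline
Coloring, with colors in $\mathbb N$
& some agent of some ring gains, for some preferences
& the same, in a ring of at most $12$ agents\\ \hline
\end{tabular}
\caption{Results for unknown $n$. As in~\cite{ARS}, collisions of ids are disregarded.}
\label{tbl}
\end{table}

\subsection{Related Work}

Abraham, Dolev and Halpern~\cite{ADH} studied Leader Election in networks of rational agents, and Afek, Ginzberg, Landau Feibish and Sulamy~\cite{AGLS} introduced Knowledge Sharing as a building block for known $n$. Posing as several agents is the Sybil attack of Douceur~\cite{Dou}. The works closest to ours are~\cite{ARS,AMRS}. We take from them the model, the impossibility statements, and the device of joining two graphs through middle agents. Bank, Sulamy and Waserman~\cite{BSW} treat small id spaces, and Yifrach and Mansour~\cite{YM} prove impossibility results for coalitions in asynchronous networks by way of two-party coin tossing.

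The product rule is not new. Its first half is the parallel repetition theorem for single-prover interactive proofs; see Goldreich~\cite[Appendix~C.1]{Gol}. Molina and Watrous~\cite{MW} state and prove both halves for classical tests with one question and one answer. Square-root bounds on cheating probabilities are also familiar, from random selection~\cite{GGL} and from Kitaev's bound for coin flipping, which is presented and extended to many parties in~\cite{ABDR}. Running an algorithm on glued copies of a network is a standard method for impossibility proofs~\cite{FLM}. Our contribution is the reduction: the honest middle agents of a doubled network act as one prover facing two independent verifiers.

\section{Model}

We work in the model of~\cite{ARS}. Agents occupy the $n\ge3$ nodes of a $2$-vertex-connected graph. They start together, have unlimited computational power, and proceed in synchronous rounds. In each round an agent sends a finite, possibly empty, string on each of its edges. These strings depend only on its initial data, its coins, and the messages it received in earlier rounds. The initial data of an agent $a$ are its id, its input, its preferred output $p_a$, and a numbering of its own edges.

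A \emph{network} consists of the graph, the edge numberings and the preferences. Ids, inputs and coins are drawn independently of one another and independently at each agent. Inputs are uniform on a finite set. Ids are uniform on a set so large that, following~\cite{ARS}, we disregard collisions.\footnote{The proofs have room for them. If ids in the network $H$ of Theorem~\ref{thm:ks} collide with probability $\eta$, inequality~\eqref{eq:main} becomes $(1-\eta)/k\le v^2$, which still gives $v>1/k$ whenever $\eta<1/2$. The proof of Theorem~\ref{thm:col} uses at most $12$ agents and ends with a constant gap.}

An algorithm has \emph{no knowledge of $n$} if it solves its problem, with probability $1$ and in finite time, in every network in which all agents follow it.

\subsection{Equilibrium in Distributed Algorithms}

Each agent produces one output, which may be the failure symbol $\bot$. The problem specifies which output vectors are \emph{legal}. Agent $a$ has utility $1$ if the vector is legal and its own output is $p_a$, and utility $0$ otherwise. Corollary~\ref{cor} covers other utilities.

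A \emph{strategy} of an agent is any rule for choosing its messages and its output. In particular, the agent may simulate imaginary agents. Legality is always judged on the real agents and the real edges.

\begin{definition}[Equilibrium]
An algorithm is an \emph{equilibrium} if there is no network in which some agent has a strategy that gives it higher expected utility than the algorithm does, when all other agents follow the algorithm.
\end{definition}

This is the form in which~\cite[Theorem~4.1]{AMRS} states the impossibility. For Knowledge Sharing we also treat agents who evaluate a strategy against a prior over networks.

\subsection{Knowledge Sharing}

The agents must all output $q(I)$, where $I$ is the vector of inputs and $q$ is a known function with $k\ge2$ possible values. Each agent prefers one of these values. An output vector is legal if its entries are equal and are not $\bot$. The function $q$ has the \emph{Full Knowledge} property: if one input is uniform and the others are fixed, then $q(I)$ is uniform over the $k$ values. So in an honest execution each value is output with probability $1/k$, in every network, even given the initial data of any one agent.

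\subsection{Coloring}

Colors are the natural numbers $0,1,2,\dots$, and an agent may prefer any of them. An output vector is legal if every agent outputs a color and adjacent agents output different colors.

\section{Impossibility With No Knowledge}

Both proofs look at a part of a network from the outside.

\begin{definition}[Block]
A \emph{block} is a group of agents who follow the algorithm, together with the edges between them and a fixed list of \emph{loose edges}, each of which has only one end in the group. The group itself may be random. A \emph{controller} holds the other ends of the loose edges. In each round it sends messages on them that depend on its own coins and on what it received in earlier rounds. The block is \emph{won} once all its agents have produced outputs, provided that what they have seen and output satisfies a specified \emph{goal}. The \emph{value} of the block is the supremum, over all controllers, of the probability that it is won.
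\end{definition}

\begin{lemma}[Product Rule]\label{lem}
Let one controller hold the loose edges of $m$ independent blocks, with no edges between blocks, whose values are $v_1,\dots,v_m$. Then
\begin{enumerate}
\item[(a)] all the blocks are won with probability at most $\prod_i v_i$;
\item[(b)] none of them is won with probability at least $\prod_i(1-v_i)$.
\end{enumerate}
\end{lemma}

Part (b) is needed only for Coloring.

\begin{proof}
It suffices to prove the bounds for wins within $T$ rounds, and then let $T\to\infty$. Consider one block. Write $x_t$ for the messages that enter it in round $t$, and $y_t$ for those that leave it. Let $f(x,y)$ be the probability that the block, when fed the fixed sequence $x=(x_1,\dots,x_T)$, replies with $y=(y_1,\dots,y_T)$ and is won within $T$ rounds. A deterministic controller chooses each $x_t$ as a function of $y_1,\dots,y_{t-1}$, and wins with probability $\sum_y f(x(y),y)$. A randomized controller is a mixture of deterministic ones. Optimizing from the last round to the first, we find that the best winning probability is
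\begin{equation}\label{eq:val}
\sup_{x_1}\sum_{y_1}\ \cdots\ \sup_{x_T}\sum_{y_T}\ f(x,y).
\end{equation}
Let $w_i\le v_i$ be this number for the $i$th block.

Now regard the $m$ blocks as a single block, which is won when all of them are. By independence, its function $f$ is the product $\prod_i f_i(x^i,y^i)$. A sum or supremum of a product of nonnegative functions of separate variables is the product of their sums or suprema. So~\eqref{eq:val} equals $\prod_i w_i$, which gives (a).

For (b), repeat the calculation with ``not won'' in place of ``won'' for each block, and with $\inf$ in place of $\sup$. The least probability that no block is won within $T$ rounds is then $\prod_i(1-w_i)$.
\end{proof}

\subsection{Impossibility of Knowledge Sharing}

\begin{theorem}\label{thm:ks}
A Knowledge Sharing algorithm with $k\ge2$ outputs and no knowledge of $n$ is not an equilibrium. In fact, in every network, every agent has expected utility $1/k$ when it follows the algorithm, and for every $\varepsilon>0$ it has a strategy with expected utility at least $1/\sqrt k-\varepsilon$.
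\end{theorem}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[ag/.style={circle,draw,minimum size=7mm,inner sep=0pt},
                    bl/.style={ag,fill=black!15}]
\node[bl] (b) at (0,0.7) {};
\node[bl] (c) at (0,-0.7) {};
\node[ag] (a) at (1.5,0) {$a$};
\draw (a)--(b)--(c)--(a);
\node at (-0.75,0) {$B$};
\node at (0.6,-1.5) {$G$};
\node[bl] (b1) at (5,0.7) {};
\node[bl] (d1) at (5,-0.7) {};
\node[ag] (m1) at (6.5,0.7) {$c_1$};
\node[ag] (m2) at (6.5,-0.7) {$c_2$};
\node[bl] (b2) at (8,0.7) {};
\node[bl] (d2) at (8,-0.7) {};
\draw (b1)--(m1)--(b2)--(d2)--(m2)--(d1)--(b1);
\node at (4.25,0) {$B$};
\node at (8.75,0) {$B$};
\node at (6.5,-1.5) {$H$};
\end{tikzpicture}
\caption{Agent $a$ controls one copy of $B$. The middle agents of $H$ control two.}
\label{fig}
\end{figure}

\begin{proof}
Let $a$ be an agent of degree $\delta\ge2$ in a network $G$. By Full Knowledge, following the algorithm gives it $1/k$. Let $B$ be the block $G-a$, whose loose edges are the edges of $a$ and whose goal is that all its agents output $p_a$. Let $v$ be the value of $B$. By acting as a controller for sufficiently many rounds and then outputting $p_a$, agent $a$ can obtain expected utility at least $v-\varepsilon$.

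Form a network $H$ from two independent copies of $B$ and new agents $c_1,\dots,c_\delta$ with arbitrary preferences, where $c_j$ holds the $j$th loose edge of each copy (Figure~\ref{fig}). This network is $2$-connected. Indeed, $B$ is connected, so after deleting one $c_j$ the copies are still joined through another. After deleting a node $z$ of one copy, each remaining node of that copy still reaches some $c_j$, because it reaches $a$ in $G-z$, and the other copy joins all the $c_j$.

Let all agents of $H$ follow the algorithm. Then $c_1,\dots,c_\delta$ together form a controller for the two copies, and by Full Knowledge both copies are won with probability $1/k$. Lemma~\ref{lem}(a) gives
\begin{equation}\label{eq:main}
1/k\ \le\ v^2 .
\end{equation}
Thus $v\ge1/\sqrt k>1/k$.
\end{proof}

Small changes in the construction give the other forms of the theorem found in~\cite{ARS,AMRS}. The third item below recovers the threshold of~\cite[Corollary~3.2]{ARS}.

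\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:ks}, the following hold for every $\varepsilon>0$.
\begin{enumerate}
\item The conclusion remains true if $a$ knows only a prior over networks, consistent with its initial data. If the prior is supported on sizes above $n_0$, the algorithm need only be correct for sizes above $n_0$.
\item If the id space is large enough in terms of $n$, $k$ and $\varepsilon$, then $a$ can make all agents output any chosen value with probability at least $1-\varepsilon$. Hence it gains by deviating under every nonnegative utility function that is not constant on the legal outputs.
\item Suppose, as in~\cite{ARS}, that the algorithm begins by mapping the network. In a ring of $n$ agents, for every $d>n$, agent $a$ can both pass for exactly $d$ agents and obtain its preferred output, with probability at least $1/\sqrt k-\varepsilon$.
\end{enumerate}
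\end{corollary}

\begin{proof}
(1) Draw $G$ from the prior, so that $B$ is a random block with $\delta$ loose edges, and draw its two copies independently. The proof is unchanged, and $H$ is larger than either network drawn.

(2) Take the chosen value as the goal, and attach $m\ge2$ copies of $B$ to $c_1,\dots,c_\delta$. The same argument gives $v\ge k^{-1/m}$, which tends to $1$. Under a general utility, honest play gives the average utility of the $k$ legal outputs, while deviating gives at least $1-\varepsilon$ times their maximum. This is larger when $\varepsilon$ is small.

(3) Replace $c_1$ by a path of $d-n$ agents, so that $H$ is a ring of $n-1+d$ agents. Add to the goal of $B$ that the maps of its agents show a ring of this size. Honest executions in $H$ meet the added condition, so~\eqref{eq:main} still holds.
\end{proof}

\subsection{Impossibility of Coloring in a Ring}

In Coloring, the problem does not fix the utility of an honest agent. We bound it by symmetry instead.

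\begin{theorem}\label{thm:col}
Let $\Gamma$ be an algorithm that solves Coloring, with colors in $\mathbb N$, in all rings. There is a ring of at most $12$ agents, with some preferences and edge numberings, in which an agent gains by deviating from $\Gamma$. In particular, no Coloring algorithm with no knowledge of $n$ is an equilibrium.
\end{theorem}

\begin{proof}
Suppose that no deviation is profitable in such a ring. Then none is profitable on average over random choices of the preferences and numberings. Let each agent number its two edges uniformly at random. Call an agent \emph{eager} if it prefers color $0$, and \emph{neutral} if its preference is uniform on $\{1,\dots,200\}$. All these choices are independent. We make two observations.

First, a neutral agent outputs $0$ with probability at most $1/100$. It could run $\Gamma$ as if it were eager and then output its true preference. The colors of its two neighbors would be independent of that preference, so its expected utility would be at least $99/100$. Following $\Gamma$ must give it at least as much.

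Second, define a \emph{pair} to be a block of two adjacent agents, one eager and one neutral, each with one loose edge. Its goal is that they output distinct nonzero colors. A pair has value at most $1/2$. To see this, close it into a triangle with another eager agent $a$. By symmetry the two eager agents output $0$ equally often, and they never both do, so $\Gamma$ gives $a$ at most $1/2$. But $a$ could act as any controller of the pair and output $0$.

Now let $G_0$ be a ring of four eager agents $\ell_1,r_1,\ell_2,r_2$, in this order. For $j=1,2$, obtain $G_j$ from $G_{j-1}$ by inserting a pair into each of the two edges of $\ell_j$, with the neutral agent next to $\ell_j$. Let $\pi_j$ be the probability that neither $r_1$ nor $r_2$ outputs $0$ in $G_j$. In $G_{j-1}$, agent $\ell_j$ can simulate itself together with the two new pairs and then output $0$, for expected utility $\pi_j$. Following $\Gamma$ gives $\ell_1$ at most $1/2$ in $G_0$, by symmetry. It gives $\ell_2$ at most $\pi_1$ in $G_1$, where its neighbors are $r_1$ and $r_2$. Therefore
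\[
\pi_2\ \le\ \pi_1\ \le\ 1/2 .
\]

In $G_2$, let $B_i$ be the block formed by the two pairs next to $r_i$, which is won when both pairs are. By Lemma~\ref{lem}(a) its value is at most $1/4$. The agents $\ell_1,r_1,\ell_2,r_2$ form a controller for $B_1$ and $B_2$, so by Lemma~\ref{lem}(b) neither block is won with probability at least $9/16$. If $r_i$ outputs $0$ and none of the four neutral agents does, then $B_i$ is won, because the coloring is legal. Hence
\[
\pi_2\ \ge\ \frac9{16}-\frac4{100}\ >\ \frac12 ,
\]
a contradiction.
\end{proof}

\section{Discussion}

The proof of Theorem~\ref{thm:ks} uses ignorance of $n$ only once: the algorithm has to be correct on the doubled network. The middle agents are essential as well. Two adjacent agents can toss a fair coin by exchanging bits in the same round, and Lemma~\ref{lem} does not apply to blocks that share an edge.

We close with two questions that our arguments leave unanswered.
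\begin{enumerate}
\item Theorem~\ref{thm:col} uses $201$ colors and lets the deviation depend on the ring and its preferences. Does Coloring have an equilibrium in rings with very few colors, or in the Bayesian setting of~\cite{AMRS} with uniformly random preferences?
\item Like the cheater of~\cite{ARS}, ours may need unlimited computation, here to evaluate~\eqref{eq:val}. How much must computationally bounded agents know about $n$ for an approximate equilibrium to exist?
\end{enumerate}

\end{document}
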